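# Single item lot-sizing with few capacity drops: two drops cost a factor of n

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pochet and Wolsey showed that a linear program of size $O(n^2)$ solves $n$-period single item lot-sizing when the costs are Wagner-Whitin, the set-up costs are non-increasing and the capacities never decrease. We keep their cost conditions and allow the capacity to drop in $m$ periods, where $m$ is fixed. As in their work, the linear program must be exact, and its constraints may depend on the capacities and demands but not on the costs.

For every $m\ge4$ we construct instances on which each such linear program has $\Omega(n^{\lfloor m/2\rfloor})$ inequalities. No complexity assumption is used. We also show that $O(n^{\lfloor m/2\rfloor+3}\log n)$ inequalities always suffice, so the best exponent is $m/2$ up to an absolute additive constant. When the capacity changes at most $m$ times in either direction, the worst-case extension complexity of the whole convex hull is likewise $n^{m/2+O(1)}$.

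**Keywords:** lot-sizing, varying capacities, extended formulation, lower bound, nonnegative rank

## 1 Introduction

Time-varying capacities make single item lot-sizing NP-hard [1, 4]. One tractable case, denoted $WW^*$-$C(ND)$, combines Wagner-Whitin costs, non-increasing set-up costs and non-decreasing capacities. Pochet and Wolsey [15] solved it with a linear program of size $O(n^2)$ built from mixing sets. They point to capacities that fall in one period, and to arbitrarily varying capacities, as cases for further study.

Our aim is to determine how far an exact formulation of this kind can be extended. Call $t$ a *drop* if $C_t>C_{t+1}$. For a fixed number $m$ of drops, and for exact formulations whose constraints do not depend on the costs, we prove the following.

i) For $m\ge4$, size $\Omega(n^{\lfloor m/2\rfloor})$ is necessary in the worst case. Hence no construction achieves size $f(m)\,n^{O(1)}$.

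ii) This holds already for non-increasing step capacities and objectives consisting of set-up costs only.

iii) Size $O(n^{\lfloor m/2\rfloor+3}\log n)$ is sufficient.

iv) If the capacity changes at most $m$ times, size $O(n^{\lfloor m/2\rfloor+8})$ is sufficient for arbitrary costs.

We turn to earlier work. Bitran and Yanasse [1] proved that $WW^*$-$C(ND)$ is polynomially solvable, and $O(n^2)$ algorithms are due to Chung and Lin [2] and van den Heuvel and Wagelmans [7]. The formulation in [15] extends the one for constant capacities in [14]. For capacities with $m+1$ constant pieces, the dynamic program of Mehiri, Absi and Suzanne [12] takes time $O(n^{m+3})$. We know of no earlier lower bound on formulation size for a fixed number of drops.

The closest lower bounds concern knapsack polytopes. For $N$ items, Pokutta and Van Vyve [16] proved a bound of $2^{\Omega(\sqrt N)}$. The work of Göös, Jain and Watson [5] raised this to $2^{\Omega(N/\log N)}$, and Pelleriti and Pokutta [13] recently reached $2^{\Omega(N)}$. Spending one drop per item, such results give only a constant when $m$ is fixed. Kwan, Sauermann and Zhao [10] constructed polytopes of low dimension with $N$ vertices and extension complexity $N^{1-o(1)}$. We need a comparable phenomenon inside a lot-sizing set, and it must be visible to monotone costs.

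Several tools are borrowed. We use Yannakakis' factorization argument [18] and the hyperplane separation bound (see [17]). Splitting rectangles into parts on which some coordinates are fixed and the others are spread out comes from Göös et al. [6] and Kothari, Meka and Raghavendra [9]. A parity obstruction is used in [5], and a truncated kernel on strings with bounded independence is used in [13]. The general theorems of [6, 9, 13] lose a constant factor in the exponent, so we prove a bound without this loss. The upper bounds combine the meet-in-the-middle idea of Horowitz and Sahni [8] with the usual passage from dynamic programs to flows [11].

**Outline.** Section 2 defines the formulations and states the results. Section 3 builds the instances. Section 4 bounds the nonnegative rank of their slack matrices, which proves the lower bound. Section 5 gives the two upper bounds, and Section 6 lists open questions.

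## 2 Formulations and Results

### 2.1 The Lot-Sizing Set

An *instance* consists of capacities $C_t>0$ and demands $D_t\ge0$ for $1\le t\le n$. We write $D_{it}=\sum_{u=i}^tD_u$ and $y_{it}=\sum_{u=i}^ty_u$. A *plan* consists of production levels $x$, stocks $s$ and set-ups $y$ such that $s_0=s_n=0$ and, for all $t$,

$$s_{t-1}+x_t=D_t+s_t,\qquad 0\le x_t\le C_ty_t,\qquad s_t\ge0,\qquad y_t\in\{0,1\}.\tag{1}$$

The vectors $x$ and $s$ determine each other affinely. Let $X$ be the set of pairs $(s,y)$ arising from plans, and assume $X\ne\emptyset$. Producing as early as possible shows that $y\in\{0,1\}^n$ belongs to some plan if and only if

$$\sum_{u=1}^tC_uy_u\ge D_{1t}\quad\text{for all }t.\tag{2}$$

We then call $y$ *feasible*.

After eliminating $x$, the objective is $hs+qy$. It is a *$WW^*$ objective* if $h\ge0$ and $q_1\ge\dots\ge q_n\ge0$.

### 2.2 Formulations for $WW^*$ Objectives

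A *$WW^*$-formulation* of an instance is a polyhedron $Q$ with an affine map $\pi$ such that $X\subseteq\pi(Q)$ and

$$\min\{hs+qy:(s,y)\in\pi(Q)\}=\min\{hs+qy:(s,y)\in X\}\tag{3}$$

for every $WW^*$ objective. Its *size* is the number of inequalities describing $Q$. Variables and equations are not counted.

The linear program of [15] is a $WW^*$-formulation for instances without drops. Every extended formulation of $\operatorname{conv}(X)$ is also a $WW^*$-formulation.

### 2.3 Main Results

All implied constants may depend on $m$.

**Theorem 1.** *Fix $m\ge4$. For every sufficiently large $n$ there is an $n$-period instance, with non-increasing capacities, at most $m$ drops and polynomially bounded integer data, for which every $WW^*$-formulation has size $\Omega(n^{\lfloor m/2\rfloor})$. The bound holds even if (3) is required only when $h=0$.*

**Theorem 2.** *Fix $m\ge1$. Every instance with at most $m$ drops has a $WW^*$-formulation of size $O(n^{\lfloor m/2\rfloor+3}\log n)$.*

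**Theorem 3.** *Fix $m\ge1$. If $C_t\ne C_{t+1}$ for at most $m$ periods $t$, then $\operatorname{conv}(X)$ has an extended formulation of size $O(n^{\lfloor m/2\rfloor+8})$.*

The instances of Theorem 1 satisfy the hypotheses of both Theorem 2 and Theorem 3. Both upper bounds therefore have the best exponent up to an absolute additive constant.

## 3 Construction and Properties of the Instances

In this section and the next, $m=2k$ with $k\ge2$. Let $g_1,\dots,g_m$ be integer linear forms on $\mathbb Z^k$ with $g_b(u)=u_b$ for $b\le k$. We show that one drop per form lets non-increasing set-up costs express an arbitrary function of each $g_b(u)$.

**Proposition 1.** *Fix $k$ and the forms $g_b$. For every positive integer $p$ there is an instance with $O(p)$ periods, non-increasing capacities, $m$ drops and integer data of magnitude $O(p^{k+2})$, together with feasible vectors $y^u$ for $u\in\{0,\dots,p-1\}^k$, that has the following property.*

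*Let $f_1,\dots,f_m:\mathbb Z\to\mathbb R$ and $\beta\in\mathbb R$ satisfy $\sum_bf_b(g_b(u))\ge\beta$ for all $u\in\mathbb Z^k$. Then there are $q_1\ge\dots\ge q_n\ge0$ and $\bar q\in\mathbb R$ such that*

*i. $qy\ge\bar q$ for every feasible $y$;*

*ii. $qy^u-\bar q=\sum_bf_b(g_b(u))-\beta$ for every $u\in\{0,\dots,p-1\}^k$.*

The horizon will consist of blocks $0,\dots,m$, with capacity $K_b$ throughout block $b$. Think of the cumulative capacity as a number in a large base $M$. The first $k$ blocks write its digits, and the later blocks remove them one at a time. The demands of block $b$ make the deadline of one set-up reveal $g_b(u)$.

### Capacities

Define linear forms in $z=(z_0,\dots,z_m)$ by

$$
\begin{aligned}
a_b&=\sum_{i<b}z_i, & c_b&=\sum_{i<b}(b-i)z_i &&\text{for }1\le b\le k,\\
a_b&=c_{b-1}, & c_b&=g_b(c_1,\dots,c_k) &&\text{for }k<b\le m.
\end{aligned}
$$

Both $a_b$ and $c_b$ involve only the variables $z_i$ with $i<\min(b,k)$. Call $z$ *balanced* if $z_b+a_b=0$ for $k\le b\le m$.

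The map $(z_0,\dots,z_{k-1})\mapsto(c_1,\dots,c_k)$ is triangular with unit diagonal. Hence for each $u\in\mathbb Z^k$ there is a unique balanced integer vector $z^u$ with $c_b=g_b(u)$ for all $b$. It depends linearly on $u$.

Let $\kappa$ be a sufficiently large even constant, depending only on $k$ and the forms $g_b$. Put

$$R_b=\kappa^{b+1}p,\qquad M=\kappa^{m+2}p,\qquad U_b=M^{m-\max(b,k)},\qquad E(z)=\sum_{b=k}^mM^{m-b}(z_b+a_b).$$

The capacities are defined by the identity

$$\sum_{b=0}^mK_bz_b=M\,E(z)+c_m(z).\tag{4}$$

Comparing coefficients gives

$$K_b=M^{k+1}+(k-b)M^k+O(M^{k-1})\ \ (b<k),\qquad K_b=M^{m-b+1}\ \ (b\ge k),\tag{5}$$

where the implied constant does not depend on $\kappa$. Thus $K_0>\dots>K_m>0$ and $K_b\ge MU_b$. By (4) and (5), the coefficients of $z_0,\dots,z_m$ in $E$ are also positive and strictly decreasing.

**Example 1.** *Take $k=2$, $g_3=u_1+u_2$ and $g_4=u_1+2u_2$. The five capacities are $M^3+2M^2+3M+5$, $\ M^3+M^2+M+2$, $\ M^3$, $\ M^2$ and $M$.*

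**Lemma 1.** *Let $z$ be an integer vector with $|z_b|\le5R_b$ for all $b$.*

*i. $|a_b|<R_b$ and $|c_b|<R_b$ for $1\le b\le m$.*

*ii. $E(z)=0$ if and only if $z$ is balanced.*

*iii. If $z$ is balanced and $1\le b\le m$, then $\sum_{i<b}K_iz_i=K_ba_b+U_b(c_b+\eta_b)$ with $|\eta_b|<1/2$.*

*Proof.* The implied constants in this proof do not depend on $\kappa$.

i. Both forms are $O(R_{b-1})=O(R_b/\kappa)$.

ii. Each digit $z_b+a_b$ of $E$ has absolute value less than $6R_m<M$. If $E=0$, the lowest nonzero digit would be divisible by $M$, so there is none. The converse is clear.

iii. For $b\le k$, (5) gives $K_i-K_b=(b-i)M^k+O(M^{k-1})$ for $i<b$. For $b>k$, cancellation in (4) gives

$$\sum_{i<b}K_iz_i=\sum_{j=b-1}^mM^{m-j}c_j .$$

In both cases the formula holds with $\eta_b=O(R_m/M)=O(1/\kappa)$. □

### Demands

Block $b$ has $8R_b$ periods, so $n=O(p)$. Put $G_b=\sum_{i<b}3R_iK_i$. For $b\ge1$ and each integer $e$ with $-R_b<e\le R_b$, let $t(b,e)$ be period number $3R_b+e$ of block $b$. Demand occurs only in these periods and in period $n$, and is given by

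$$D_{1,t(b,e)}=G_b+R_bK_b+(e-\tfrac12)U_b,\qquad D_{1n}=G_{m+1}-M/2.$$

The values for block $b$ increase with $e$ and lie between $G_b$ and $G_b+2R_bK_b$. Also $D_{1n}>G_m+2R_mK_m$. Hence all demands are nonnegative. Doubling all capacities and demands, which does not affect (2), makes them integers of magnitude $O(p^{k+2})$.

For $y\in\{0,1\}^n$, let $z_b$ be the number of set-ups in block $b$ minus $3R_b$. Then $|z_b|\le5R_b$, and $a_b$, $c_b$ and $E$ become affine functions of $y$. Let $Y_{be}$ count the set-ups of block $b$ up to and including period $t(b,e)$.

**Lemma 2.** *Every feasible $y$ has $E\ge0$. A binary vector $y$ with $E=0$ is feasible if and only if*

$$Y_{be}-R_b+a_b\ \ge\ \mathbf 1[e>c_b]\qquad\text{for all }b\ge1\text{ and }-R_b<e\le R_b.\tag{6}$$

*Proof.* It suffices to check (2) in periods with positive demand. In period $n$ it reads $ME+c_m\ge-M/2$. Since $|c_m|<M/2$ and $E$ is an integer, this is equivalent to $E\ge0$.

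Suppose $E=0$. By Lemma 1, condition (2) in period $t(b,e)$ reads

$$Y_{be}-R_b+a_b\ \ge\ \frac{U_b}{K_b}\Big(e-\frac12-c_b-\eta_b\Big).$$

The right side has absolute value less than $(2R_b+1)/M<1$. It is positive if $e>c_b$ and negative otherwise. The left side is an integer, so rounding gives (6). □

### Set-up costs

*Proof of Proposition 1.* Let $u\in\{0,\dots,p-1\}^k$ and $z=z^u$. Then $|z_b|<R_0$ for all $b$, because $\kappa$ is large. To define $y^u$, place $3R_0+z_0$ set-ups in block 0. In each block $b\ge1$, place

- $R_b-a_b$ set-ups among the first $2R_b$ periods,
- one set-up in period $t(b,c_b+1)$, and
- $2R_b+z_b+a_b-1$ set-ups among the last $4R_b$ periods.

These placements are possible by Lemma 1 i. The resulting vector has $z(y^u)=z^u$ and satisfies (6) with equality, so it is feasible.

Given the functions $f_b$, choose $\Gamma$ so that $\gamma_{be}=\Gamma+f_b(e-1)-f_b(e)\ge0$ for all pairs $(b,e)$ in (6). Define the affine functions

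$$F_b(y)=\sum_e\gamma_{be}(Y_{be}-R_b+a_b)-\Gamma(R_b-c_b)+f_b(R_b).$$

Telescoping gives $\sum_{e>c_b}\gamma_{be}=\Gamma(R_b-c_b)+f_b(c_b)-f_b(R_b)$. By (6), every feasible $y$ with $E=0$ therefore satisfies $F_b(y)\ge f_b(c_b)$, with equality at each $y^u$. Since $c_b=g_b(c_1,\dots,c_k)$ for all $b$, such a $y$ has $\sum_bF_b(y)\ge\beta$.

Now define $q$ and $\bar q$ by

$$qy-\bar q=\Theta E+\sum_{b=1}^mF_b(y)-\beta .$$

Then ii holds. The finitely many remaining feasible vectors have $E\ge1$, so i holds when $\Theta$ is large.

Within one block, the coefficients of $y$ in $E$, $a_b$ and $c_b$ are constant, and those in $\gamma_{be}Y_{be}$ are non-increasing. From one block to the next, the positive coefficients of $E$ strictly decrease. Hence $q$ is positive and non-increasing when $\Theta$ is large. □

## 4 Every $WW^*$-Formulation Is Large

Let $p$ be a large prime. Put

$$V=\{(g_1(u),\dots,g_m(u)):u\in\mathbb F_p^k\},\qquad W=V^\perp\subseteq\mathbb F_p^m.$$

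For $w\in W$ and $v\in V$ define

$$\theta_b=\frac{2\pi w_bv_b}{p}+\frac\pi m\pmod{2\pi},\qquad S(w,v)=\sum_{b=1}^m(1-\cos\theta_b)-\frac2m .$$

The angles add up to $\pi$ modulo $2\pi$. Consequently

$$2=\Big|\prod_be^{\mathrm i\theta_b}-1\Big|\le\sum_b|e^{\mathrm i\theta_b}-1|\le\Big(2m\sum_b(1-\cos\theta_b)\Big)^{1/2},$$

and so $0\le S\le2m$. The *nonnegative rank* of $S$ is the least number of nonnegative rank-one matrices with sum $S$.

**Proposition 2.** *For each $k\ge2$, the forms $g_b$ can be chosen, independently of $p$, so that $S$ has nonnegative rank $\Omega(p^k)$.*

We shall test $S$ against a truncated product of Fejér kernels. Let $L=m^2$ and

$$\Lambda=\{\lambda\in\mathbb Z^m:\ |\lambda_b|<L\text{ for all }b,\ \ |\operatorname{supp}\lambda|<k\}.$$

Define

$$\chi_\lambda(w,v)=\exp\Big(\mathrm i\sum_b\lambda_b\theta_b\Big),\qquad \Phi=\sum_{\lambda\in\Lambda}\ \prod_b\Big(1-\frac{|\lambda_b|}L\Big)\chi_\lambda .$$

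The function $\Phi$ is real, and $|\Phi|\le H:=|\Lambda|$. For a set $I$ of coordinates, let $V_I$ and $W_I$ be the subspaces of $V$ and $W$ whose vectors vanish on $I$.

**Lemma 3.** *There are integer forms $g_b$, with $g_b(u)=u_b$ for $b\le k$, such that the following holds for all large primes $p$.*

*i. Both $V$ and $W$ project bijectively onto every set of $k$ coordinates.*

*ii. If $|I|<k$, $\lambda\in\Lambda$ and $|I\cup\operatorname{supp}\lambda|\ge k$, then the bilinear form $\sum_b\lambda_bw_bv_b$ is nondegenerate on $W_I\times V_I$.*

*Proof.* For $I$ and $\lambda$ as in ii, consider the $2k$ linear equations

$$g_b(u)=0\ \ (b\in I),\qquad g_b(u')=\lambda_bg_b(u)\ \ (b\notin I)\tag{7}$$

in the $2k$ unknowns $(u,u')$. We first show that their determinant is a nonzero polynomial in the coefficients of unrestricted forms $g_1,\dots,g_m$.

Let $d=k-|I|$. Outside $I$, the vector $\lambda$ has at least $d$ nonzero entries and at least $d$ zero entries. Form $d$ pairs of indices outside $I$, each containing one index of each kind. Pair the remaining $|I|$ indices outside $I$ with those in $I$. Let both forms of the $j$-th pair be the $j$-th coordinate function. The two equations of that pair then force $u_j=u'_j=0$, so the determinant is nonzero.

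Hence some real choice of forms makes all these finitely many determinants nonzero and makes any $k$ of the forms independent. A change of basis preserves these properties and gives $g_b(u)=u_b$ for $b\le k$. A nonzero polynomial does not vanish on all integer points, so the other coefficients can be taken to be integers. All the determinants remain nonzero modulo large primes.

Assertion i is now clear for $V$. A nonzero $w\in W$ has more than $k$ nonzero entries, and $\dim W=k$, which gives i for $W$. In particular $\dim V_I=\dim W_I=d$.

For ii, suppose that $v=(g_b(u))_b\in V_I$ is orthogonal to $W_I$ under the bilinear form. Then $(\lambda_bv_b)_b$ lies in $W_I^\perp=V+\mathbb F_p^I$. Thus (7) holds for some $u'$, and $u=0$. □

Fix these forms. The next lemma is the main step. It shows that the average of $\Phi$ over a large rectangle cannot be noticeably negative.

**Lemma 4.** *For $1\le d\le k$ and $\varepsilon>0$ there is a constant $\Delta(d,\varepsilon)\ge0$, independent of $p$, with the following property. Let $|I|=k-d$, $A\subseteq W$ and $B\subseteq V$. Suppose that $w_I$ is constant on $A$ and $v_I$ is constant on $B$. Then*

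$$\sum_{A\times B}\Phi\ \ge\ -\varepsilon|A||B|-\Delta(d,\varepsilon)\,p^d .$$

*Proof.* We use induction on $d$, for all $\varepsilon$ at once. Put

$$T=\lceil3\cdot2^{m+3}H/\varepsilon\rceil,\qquad Z=T^{2^{m+1}},\qquad\delta=\min\{1/T,\ (\varepsilon/(3HZ))^2\}.$$

If $|A||B|\le p^d/\delta$, the sum is at least $-Hp^d/\delta$. So assume $|A||B|>p^d/\delta$. Since $|A|,|B|\le p^d$, both sets have at least $T$ elements.

Let $\mathcal J$ be the family of sets $J\supsetneq I$ with $|J|<k$. It is empty when $d=1$. For $J\in\mathcal J$, let $A_J(w)$ be the number of elements of $A$ that agree with $w$ on $J$, and define $B_J(v)$ in the same way. Call $(w,v)\in A\times B$ *$J$-heavy* if

$$A_J(w)\,B_J(v)\ \ge\ \delta\,p^{-|J\setminus I|}\,|A||B|,$$

and *$J$-light* otherwise.

Sort $A$ by increasing $A_J$, and cut it into $T$ consecutive groups of size at most $2|A|/T$. Do the same for $B$. This divides $A\times B$ into a $T\times T$ array of boxes. Call a box *mixed* if it contains both $J$-heavy and $J$-light pairs.

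If box $(\mu,\nu)$ contains a heavy pair, then all pairs in the boxes $(\mu+i,\nu+i)$ with $i\ge1$ are heavy. Each diagonal therefore has at most one mixed box. The mixed boxes thus contain at most $8|A||B|/T$ pairs.

The common refinement of these partitions over all $J\in\mathcal J$ has at most $Z$ rectangular cells. We divide the cells into three classes.

**Class 1: cells inside a mixed box for some $J$.** These contain at most $2^{m+3}|A||B|/T$ pairs in all. They contribute at least $-\varepsilon|A||B|/3$.

**Class 2: cells whose pairs are $J$-light for every $J\in\mathcal J$.** Let $A'\times B'$ be such a cell. The terms of $\Phi$ with $\operatorname{supp}\lambda\subseteq I$ add up to

$$\prod_{b\in I}\frac1L\Big|\sum_{j=0}^{L-1}e^{\mathrm ij\theta_b}\Big|^2\ \ge\ 0 .$$

We claim that every other $\lambda\in\Lambda$ satisfies

$$\Big|\sum_{A'\times B'}\chi_\lambda\Big|\le\sqrt\delta\,|A||B|.\tag{8}$$

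We use Lindsey's bound. If $[\cdot,\cdot]$ is a nondegenerate bilinear form on $\mathbb F_p^j\times\mathbb F_p^j$, the matrix with entries $e^{2\pi\mathrm i[\xi,\zeta]/p}$ has orthogonal rows. Hence, for all complex functions $\varphi$ and $\psi$,

$$\Big|\sum_{\xi,\zeta}\varphi(\xi)\psi(\zeta)e^{2\pi\mathrm i[\xi,\zeta]/p}\Big|\le p^{j/2}\|\varphi\|_2\|\psi\|_2.\tag{9}$$

Let $J=I\cup\operatorname{supp}\lambda$.

Suppose first that $|J|<k$, and put $j=|J\setminus I|$. Apply (9) to the form $\sum_{b\in J\setminus I}\lambda_bw_bv_b$, where $\varphi$ and $\psi$ count the elements of $A'$ and $B'$ with given values on $J\setminus I$. Lightness gives

$$\|\varphi\|_2^2\,\|\psi\|_2^2\le|A'||B'|\,\max_{A'}A_J\,\max_{B'}B_J\le\delta p^{-j}|A|^2|B|^2,$$

and (8) follows.

Suppose next that $|J|\ge k$. The sets $A'$ and $B'$ lie in cosets of $W_I$ and $V_I$. Translating them into these subspaces only multiplies the rows and columns of $\chi_\lambda$ by numbers of modulus one. By Lemma 3 ii and (9), the sum has modulus at most $(p^d|A||B|)^{1/2}\le\sqrt\delta|A||B|$. This proves (8).

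All cells of Class 2 together therefore contribute at least $-ZH\sqrt\delta|A||B|\ge-\varepsilon|A||B|/3$.

**Class 3: the remaining cells.** In such a cell, all pairs are $J$-heavy for some one $J\in\mathcal J$. Put $j=|J\setminus I|$, so that $1\le j<d$. Split the cell into rectangles according to the value of $(w_J,v_J)$. Each value that occurs is taken by at least $\delta p^{-j}|A||B|$ pairs of $A\times B$, so there are at most $p^j/\delta$ rectangles.

Apply the induction hypothesis to each of them, with $J$ in place of $I$ and $\varepsilon/3$ in place of $\varepsilon$. The additive errors in one cell total at most

$$\frac{p^j}\delta\,\Delta(d-j,\varepsilon/3)\,p^{d-j}=\frac{\Delta(d-j,\varepsilon/3)}\delta\,p^d .$$

Thus Class 3 contributes at least $-\varepsilon|A||B|/3-(Z/\delta)\max_{d'<d}\Delta(d',\varepsilon/3)\,p^d$. For $d=1$ this class is empty.

Adding the three contributions completes the induction. □

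*Proof of Proposition 2.* Let $\mathbb E$ denote the average over $W\times V$. Suppose $\mu\in\mathbb Z^m$ has entries of absolute value at most $L$ and $1\le|\operatorname{supp}\mu|\le k$. By Lemma 3 i, $|\mathbb E\chi_\mu|=p^{-|\operatorname{supp}\mu|}\le1/p$.

This applies to every nonconstant term of $\Phi$ and of $\Phi\cos\theta_b$. Since $k\ge2$, the unit vectors and their negatives lie in $\Lambda$. Therefore

$$\mathbb E\Phi=1+O(1/p),\qquad\mathbb E[\Phi\cos\theta_b]=1-1/L+O(1/p),$$

and so $\mathbb E[\Phi S]=m/L-2/m+O(1/p)=-1/m+O(1/p)$.

Take $\varepsilon=1/(4m^2)$. As $S\le2m$, for large $p$ we get

$$\sum_{W\times V}(\Phi+\varepsilon)S\le-\frac{p^{2k}}{4m}.\tag{10}$$

Lemma 4 with $I=\emptyset$ gives

$$\sum_{w,v}(\Phi(w,v)+\varepsilon)\,\varphi(w)\psi(v)\ge-\Delta(k,\varepsilon)\,p^k\tag{11}$$

for all $\{0,1\}$-valued $\varphi$ and $\psi$. By bilinearity, (11) also holds for $[0,1]$-valued functions.

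Suppose $S$ is a sum of $\rho$ nonnegative rank-one matrices. Each has entries at most $2m$, so it has the form $2m\,\varphi(w)\psi(v)$ with $[0,1]$-valued $\varphi$ and $\psi$. Then (10) and (11) give $\rho\ge p^k/(8m^2\Delta(k,\varepsilon))$. □

*Proof of Theorem 1.* If $m$ is odd, replace it by $m-1$. Take the forms of Lemma 3. By Bertrand's postulate there is a prime $p=\Theta(n)$ for which the instance of Proposition 1 has at most $n$ periods. Extend it to $n$ periods by appending periods with capacity equal to the last one, no demand and no cost.

For $w\in W$, apply Proposition 1 with

$$f_b(c)=1-\cos(2\pi w_bc/p+\pi/m),\qquad\beta=2/m.$$

Its hypothesis holds because $S\ge0$. We obtain a $WW^*$ objective $(0,q^w)$ and a number $\bar q^w$ such that $q^wy\ge\bar q^w$ on $X$ and

$$q^wy^u-\bar q^w=S(w,v),\qquad\text{where }v=(g_b(u))_b\bmod p .$$

Consider a $WW^*$-formulation $Q$ of size $N$. By (3), the affine function $q^wy-\bar q^w$ is nonnegative on $Q$. By Farkas' lemma, on $Q$ it equals a nonnegative combination of the constant 1 and the $N$ slacks of $Q$. For each $u$, evaluate this identity at one fixed point of $Q$ that maps to a plan with set-ups $y^u$. This writes $S$ as a sum of $N+1$ nonnegative matrices of rank at most one. Proposition 2 gives $N=\Omega(p^k)=\Omega(n^k)$. □

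**Remark.** Proposition 2 also determines the worst-case extension complexity of the multiple-choice subset sum polytope with $2k$ classes of $n$ items: it is $\Theta(n^k)$ for fixed $k\ge2$. For the lower bound, let the items of class $b$ be the $O(p)$ possible values $c_b$ of $g_b(u)$, and merge the equations $c_b=g_b(c_1,\dots,c_k)$ into one by using a large base. Then $S$ is a matrix of slacks of valid inequalities. For the upper bound, the network of partial sums, grown from both ends, has $O(n^k)$ arcs.

## 5 Formulations of Nearly Optimal Size

We may assume $D_t\le C_t$ for all $t$. As in [15], excess demand is moved to the preceding period, which only translates $X$.

A *regeneration interval* of a plan is an interval $[i,l]$ with $s_{i-1}=s_l=0$ and $s_t>0$ for $i\le t<l$.

Both formulations use an acyclic network whose arcs carry vectors, called labels. The labels along any source-sink path will add up to the vector $(x,y)$ of a plan. The unit flows then project onto the convex hull $P\subseteq\operatorname{conv}(X)$ of these plans, using one inequality per arc.

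### 5.1 Capacities with $m$ Drops

Divide the horizon into $m+1$ intervals, called *runs*, on each of which the capacities are non-decreasing. Call period $t$ *full* if $x_t=C_ty_t$. Call a set-up in period $t$ *early* if $s_{t-1}\ge D_t$, or equivalently $s_t\ge x_t$. The next lemma applies the postponement argument of [1, 2, 15] within each run.

**Lemma 5.** *Every $WW^*$ objective has an optimal plan in which*

*i. each period $t$ with $s_{t-1}>0$ is full;*

*ii. an early set-up is followed by set-ups in all later periods of its run.*

*Proof.* Among the optimal plans, choose one that minimizes $\sum_t(s_t+y_{1t})$.

If i fails at $t$, move a small amount of production to $t$ from the last earlier period with positive production. This lowers some stocks and changes no set-up, a contradiction.

Suppose ii fails at $t$. Let $u>t$ be the first period of the run with $y_u=0$. Then $s_v\ge x_t$ for $t\le v<u$. This is trivial if $x_t=0$. Otherwise it follows by induction on $v$ from i and $D_v\le C_v$. Since $x_t\le C_t\le C_u$, we can move both the set-up and its production from $t$ to $u$. The cost does not rise and $\sum_t(s_t+y_{1t})$ falls, again a contradiction. □

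A *piece* on $[a,b]$ is a solution of (1) for these periods, with $s_{a-1}\ge0$, that satisfies Lemma 5 ii within $[a,b]$. It is *full* if all its periods are full.

**Lemma 6.** *Let $[a,b]$ lie in one run.*

*i. At most $n+1$ full pieces on $[a,b]$ have a given initial stock $s_{a-1}$.*

*ii. At most $n+1$ full pieces on $[a,b]$ have a given final stock $s_b$.*

*iii. If $a-1$ lies in the same run, at most one of the pieces in ii extends to a piece on $[a-1,b]$ with $y_{a-1}=1$.*

*Proof.* i. Specify the first early set-up, or that there is none. Before it, $y_t=1$ exactly when $s_{t-1}<D_t$. From it onwards, $y_t=1$. This determines the piece forwards.

ii. Call $t$ *idle* if $y_t=0$ and $s_t+D_t\ge C_t$. No set-up in the piece precedes an idle period $t$. Indeed, the last such set-up $u$ would satisfy $s_u\ge s_{t-1}\ge C_t\ge x_u$, so it would be early and would force $y_t=1$.

Specify the last idle period, or that there is none. Up to it there are no set-ups. After it, $y_t=1$ exactly when $s_t+D_t\ge C_t$. This determines the piece backwards.

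iii. By the same argument, the set-up in period $a-1$ rules out idle periods. □

*Proof of Theorem 2.* Let $j=\lceil m/2\rceil$ and $j'=m+1-j=\lfloor m/2\rfloor+1$, so that $j\le j'$. Let $\tau$ be the last period of run $j$. The network has main nodes $0,\dots,n$, with source 0 and sink $n$. Each regeneration interval $[i,l]$ of a plan as in Lemma 5 will be represented by a path from $i-1$ to $l$.

*Intervals on one side of $\tau$.* Suppose $l\le\tau$ or $i>\tau$. For every piece on $[i,l]$ that is full on $[i+1,l]$ and has $s_{i-1}=s_l=0$, add an arc from $i-1$ to $l$ labelled by its vector $(x,y)$. By Lemma 6 ii, there are $O(n^{j'+2})$ such arcs in all.

*Intervals with $i\le\tau<l$.* A *tail* is a full piece on some $[\tau+1,l]$ with $s_l=0$. By Lemma 6 ii, there are $O(n^{j'+1})$ tails.

A *head* is a piece on some $[i,\tau]$ that is full on $[i+1,\tau]$ and has $s_{i-1}=0$, $y_i=1$, and $s_t=0$ for some $t\in[i,\tau]$. To count heads, fix $i$ and $t$, lying in runs $r$ and $r'$ respectively. Lemma 6 ii and iii leave $O(n^{r'-r})$ choices on $[i+1,t]$. Lemma 6 i leaves $O(n^{j-r'+1})$ choices on $[t+1,\tau]$. Finally $x_i=D_i+s_i$. Hence there are $O(n^{j+2})$ heads.

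A head $(x',s',y')$ starting in period $i$ is *compatible* with a tail $(x'',s'',y'')$ if

$$0\le s''_\tau-s'_\tau\le C_i-x'_i .$$

In that case, raising $x'_i$ and $s'_i,\dots,s'_\tau$ by $s''_\tau-s'_\tau$ joins them into a solution of (1) on $[i,l]$ with $s_{i-1}=s_l=0$.

Every regeneration interval with $i\le\tau<l$ of a plan as in Lemma 5 arises in this way. Its head is obtained by subtracting $\min_{i\le t\le\tau}s_t$ from $x_i$ and from $s_i,\dots,s_\tau$. This creates no new early set-up, so the result is a piece.

For each $i\le\tau$, build a balanced binary tree, directed away from the root, whose leaves are the tails sorted by $s''_\tau$. Its arcs have label zero. The tails compatible with a given head are consecutive in this order, so they are exactly the leaves of $O(\log n)$ subtrees. With $\mathbf e_i$ denoting the $i$-th unit vector, add the following arcs.

- For each head starting in $i$, join node $i-1$ to the roots of these subtrees, with label $(x'-s'_\tau\mathbf e_i,\ y')$.
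- Join each leaf to the main node $l$ at which its tail ends, with label $(x''+s''_\tau\mathbf e_i,\ y'')$.

The paths through this tree produce exactly the joined compatible pairs. The whole network has

$$O(n^{j+2}\log n+n^{j'+2})=O(n^{\lfloor m/2\rfloor+3}\log n)$$

arcs. By Lemma 5, $P$ contains an optimal plan for every $WW^*$ objective.

To obtain a relaxation of $X$, add to $P$ the cone $\{(s,y):s\ge0,\ y_{1t}\ge0\text{ for all }t\}$. This takes $O(n)$ further inequalities. The linear functions bounded below on the sum are exactly the $WW^*$ objectives, and their minima are unchanged. By separation, the sum contains $X$. □

### 5.2 Capacities with $m$ Changes

*Proof of Theorem 3.* Now let the runs be $m+1$ intervals of constant capacity, and define $j'$ and $\tau$ as above.

At a vertex of $\operatorname{conv}(X)$, each regeneration interval has at most one period $f$ with $0<x_f<C_f$ [3], since production could be shifted in both directions between two such periods. Delete the set-ups with $x_t=0$, so that all other periods are full.

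It suffices to build a network for which $P$ contains all plans obtained in this way. Adding set-ups preserves feasibility, so we then have

$$\operatorname{conv}(X)=\{(s,y):(s,y')\in P\text{ and }y'\le y\le\mathbf 1\text{ for some }y'\}.$$

Consider a regeneration interval with $i\le\tau<l$, and write $\sigma=s_\tau$. If it has no period $f$ as above, put $f=i$. In either case $y_f=1$.

*Case $f\le\tau$.* Let $t$ minimize the stock over $[f,\tau]$. Cut $[i,l]\setminus\{f\}$ into *stretches* at the ends of runs, at $f$, and after $t$. The *left signature* consists of $i$, $f$, $t$ and the number of set-ups in each stretch up to $\tau$. There are at most $j'+2$ such stretches. The *right signature* consists of $l$ and the number of set-ups in each later stretch.

The right signature determines $\sigma$. The left signature determines $x_f-\sigma$ and $s_t-\sigma$. Hence the conditions $0\le x_f\le C_f$ and $s_t\ge0$ confine $\sigma$ to an interval that depends only on the left signature.

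The remaining conditions are $s_v\ge s_t$ for $f\le v\le\tau$, and $s_v\ge0$ for the other $v\in[i,l]$. Given the signature of its side, each of them depends only on the number of set-ups from the start of the stretch of $v$ up to $v$. For $v=f$ it depends on the signature alone. The set-up vectors admissible for a signature are therefore the paths in a subnetwork with $O(n^2)$ arcs, whose nodes record a period and this count.

Use these subnetworks in place of the heads and tails of Section 5.1, with one tree for each $f$. The label $x_f\mathbf e_f$ is split into $(x_f-\sigma)\mathbf e_f$ on the left and $\sigma\mathbf e_f$ on the right.

*Case $f>\tau$.* Exchange the roles of the two sides, and let $t$ minimize the stock over $[\tau,f-1]$. Now the left signature determines $\sigma$, and the right signature determines $x_f+\sigma$ and $s_t-\sigma$. The same construction applies, with the trees directed towards their roots.

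An interval on one side of $\tau$ needs no tree. Its signature consists of $i$, $l$, the period $f$ if there is one, and the set-up counts of its stretches. This determines $x_f$, and we keep only signatures consistent with (1) and $s_{i-1}=s_l=0$.

Altogether there are $O(n^{j'+5})$ subnetworks with $O(n^2)$ arcs each, and the trees and their connections are smaller. The total is $O(n^{\lfloor m/2\rfloor+8})$. □

## 6 Conclusion

Under the cost conditions of Pochet and Wolsey, exact cost-independent formulations of polynomial size exist for any fixed number $m$ of drops, and their best worst-case size is $n^{m/2+O(1)}$. For capacities with $m$ changes, these cost conditions save at most an additive constant in the worst-case exponent, compared with describing the entire convex hull.

A factor $n^3\log n$ separates Theorems 1 and 2. The exact exponent therefore remains open, and Theorem 1 says nothing for $m\le3$. The constant in Lemma 4 grows very quickly with $m$, so the proof does not give a sharp bound when $m$ is, say, of order $\log n$. Finally, our objectives place small perturbations on one large term. The lower bound thus concerns exact linear formulations, and it does not rule out small approximate or semidefinite ones.
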